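# Model Existence in Weighted Abstract Dialectical Frameworks: A Classification and a Non-Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted abstract dialectical frameworks (wADFs) leave four choices to the user: the acceptance values, their information ordering, the connectives, and the set $W$ of values that may be assumed without derivation. For fixed finite choices, existence of a $W$-stable model is known to be in $\Sigma^p_2$. We ask which complexities actually occur. If the connectives are functionally complete, the problem is trivial, NP-complete, coNP-complete or $\Sigma^p_2$-complete, and we determine the case for every finite ordering and every $W$. For arbitrary connectives, all of NP appears. We exhibit one finite set of values, flatly ordered and all assumed, such that every problem in NP is polynomial-time Turing equivalent to model existence for five suitable connectives on this set. Hence, unless P = NP, the dichotomy known for two values fails for larger finite sets, and it is undecidable whether given connectives have a tractable model existence problem.

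## 1 Introduction

Abstract argumentation evaluates arguments by the way they interact. In Dung's frameworks [9] the only interaction is attack. Abstract dialectical frameworks (ADFs) [4] give every statement its own Boolean acceptance condition. For ADFs, deciding whether a model exists is NP-complete, and deciding whether a stable model exists is $\Sigma^p_2$-complete [4, 16].

Brewka, Pührer, Strass, Wallner and Woltran [5] generalize ADFs to arbitrary acceptance degrees. Their weighted ADFs form a family of formalisms, with one member for each choice of values, information ordering and connectives. Their stable semantics has a further parameter, the set $W$ of assumed values. They prove that stable model existence is in $\Sigma^p_2$ for every finite member of the family, and remark that lower bounds depend on the member.

The motivation for this paper is the question this remark leaves: *what does the dependence look like?* A user choosing a valuation structure would like to know its cost, and there are reasons to expect a short list of possibilities. With two values and the flat ordering, model existence is in P or NP-complete for every set of connectives [12]. Solving systems of equations over any fixed finite algebra obeys the same dichotomy [7, 14, 18], and the models of a flat wADF are the solutions of such a system.

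Our answer has two parts.

- For functionally complete connectives there is a short list. Four cases occur, and the ordering and $W$ decide among them by a simple criterion (Theorem 3.1).
- For arbitrary connectives, every polynomial-time Turing degree of a problem in NP occurs. This already holds for one fixed finite set of values, with the flat ordering and all values assumed (Theorem 4.1). We also determine exactly which many-one degrees occur for model existence over finite flat structures (Corollary 4.5).

Section 2 recalls wADFs. Section 3 treats functionally complete connectives and Section 4 arbitrary ones. Section 5 discusses related work and concludes.

## 2 Background

We use the definitions of [5], restricted to finite sets of values and statements.

**Definition 2.1.** A *valuation structure* is a triple $\mathcal V=(V,\le,F)$, where

- $V$ is a finite set of at least two values, not containing the symbol $\mathbf u$ (undefined);
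- the *information ordering* $\le$ is a partial order on $V_{\mathbf u}=V\cup\{\mathbf u\}$ with least element $\mathbf u$, in which every non-empty set $X$ has a greatest lower bound $\sqcap X$;
- $F$ is a finite set of operations on $V$, the *connectives*.

When we speak of least, greatest, minimal or maximal values, we refer to $V$ and not to $V_{\mathbf u}$. We write $\mathrm{Max}$ for the set of maximal values. The structure is *flat* if distinct values are incomparable.

A *wADF* $D$ over $\mathcal V$ consists of a finite set $S$ of statements and a formula $\varphi_s$ for each $s\in S$. Formulas are built from statements, connectives and constants for all values.

An *interpretation* is a map $v:S\to V_{\mathbf u}$. It is *total* if it avoids $\mathbf u$. Interpretations are ordered pointwise, and a *completion* of $v$ is a total $w\ge v$. The characteristic operator is

$$\Gamma_D(v)(s)=\sqcap\{w(\varphi_s)\mid w\text{ is a completion of }v\}.$$

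This operator is monotone. Its least fixpoint, the *grounded* interpretation, lies below every $p$ with $\Gamma_D(p)\le p$. A *model* is a total fixpoint. In a flat structure a total interpretation is its own only completion, so the models are the solutions of the equations $s=\varphi_s$.

Let $W\subseteq V$ and let $v$ be a model. Call a statement $s$ *assumed* if $v(s)\in W$. The *reduct* is obtained by deleting each assumed statement $s$ and replacing its occurrences by the constant $v(s)$. The model $v$ is *$W$-stable* if it agrees with the grounded interpretation of the reduct on the remaining statements.

**Example 2.2.** Let $V=\{0<1<2\}$ and $W=\{0\}$. Let $\varphi_z=0$, and let $\varphi_k$ have value $2$ if $z=0$ and value $1$ otherwise. The only model is $\{z\mapsto0,k\mapsto1\}$, since completions may raise the value of $z$. In the reduct $z$ is the constant $0$, so $k$ receives the value $2$. There is no $W$-stable model. ◇

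For fixed $\mathcal V$ and $W$, the problem $\mathrm{Stb}(\mathcal V,W)$ asks whether a given wADF over $\mathcal V$ has a $W$-stable model. Model existence is the special case $\mathrm{Mod}(\mathcal V)=\mathrm{Stb}(\mathcal V,V)$. All these problems are in $\Sigma^p_2$ [5, Proposition 6.4]: an NP oracle suffices to evaluate $\Gamma_D$, and chains of interpretations have linear length. Reductions are polynomial-time many-one unless stated otherwise.

## 3 Functionally Complete Connectives

The connectives are *functionally complete* if every function $V^n\to V$ is expressed by some formula.

**Theorem 3.1.** *Let $\mathcal V$ have functionally complete connectives and let $W\subseteq V$. Then $\mathrm{Stb}(\mathcal V,W)$ is*

1. *trivial (the answer is always yes) if $V$ has a least element and one of $W$ and $V\setminus W$ is contained in $\mathrm{Max}$;*
2. *NP-complete if $\mathcal V$ is flat and $W=V$;*
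3. *coNP-complete if $V$ has no least element and either $W=\emptyset$, or $V$ has a greatest element $\top$ and $W$ is $\{\top\}$ or $V$;*
4. *$\Sigma^p_2$-complete in all other cases.*

We begin with the upper bounds, which hold for any connectives. Membership in NP in case 2 is immediate.

**Proposition 3.2.** *In case 1, the grounded interpretation is a $W$-stable model.*

**Proof.** The grounded interpretation $g$ is total because $V$ has a least element. Let $T$ be the set of statements of its reduct, and let $h$ be the grounded interpretation of the reduct. Extend $h$ to $h'$ on $S$ by the values of $g$.

The operator of the reduct takes only some of the completions of $h'$ into account, so $\Gamma_D(h')\le h$ on $T$. Together with $\Gamma_D(g)=g$ this gives $\Gamma_D(h'\sqcap g)\le h'\sqcap g$. Hence $g\le h$ on $T$.

If $V\setminus W\subseteq\mathrm{Max}$, then $g$ has maximal values on $T$, and equality follows. If $W\subseteq\mathrm{Max}$, completions cannot change assumed statements. Then $g|_T$ is a fixpoint of the operator of the reduct, so $h\le g|_T$. □

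**Proposition 3.3.** *In case 3, the problem is in coNP.*

**Proof.** An inequality $\Gamma_D(p)(s)\le a$ has a short certificate, namely at most $|V|$ completions of $p$ on which the values of $\varphi_s$ have a greatest lower bound $\le a$. We use this to certify that there is no stable model.

If $W=\emptyset$, a stable model exists iff the grounded interpretation is total. A non-total $p$ with $\Gamma_D(p)\le p$ certifies the opposite.

Now let $V$ have a greatest element $\top$, so that $V_{\mathbf u}$ is a lattice. If $W=V$, a stable model exists iff the greatest fixpoint of $\Gamma_D$ is total. The opposite is certified by a descending sequence $p_0,\dots,p_k$ with $p_0$ constantly $\top$, with $\Gamma_D(p_i)\le p_{i+1}$ for $i<k$, and with $p_k$ not total.

Finally let $W=\{\top\}$. For $A\subseteq S$, let $\Gamma_A$ be $\Gamma_D$ with the output on $A$ overwritten by $\top$. Let $g_A$ be its least fixpoint, and put

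$$H(A)=\{s\mid\Gamma_D(g_A)(s)=\top\}.$$

Both $g_A$ and $H(A)$ are monotone in $A$. Outside $A$, the interpretation $g_A$ is the grounded interpretation of the wADF obtained by fixing $A$ to $\top$.

If $v$ is stable and $A=v^{-1}(\top)$, then $v=g_A$ and $H(A)=A$. Conversely, if $H(A)=A$, then $g_A$ is a fixpoint of $\Gamma_D$ with $g_A^{-1}(\top)=A$, so it is stable whenever it is total. Thus a stable model exists iff $g_{A^*}$ is total, where $A^*$ is the greatest fixpoint of $H$.

A certificate for the opposite consists of sets $S=A_0\supseteq\dots\supseteq A_k$, with $k\le|S|$, and interpretations $p_0,\dots,p_k$ such that

- $\Gamma_{A_i}(p_i)\le p_i$ for all $i$;
- $\Gamma_D(p_i)(s)\ne\top$ for all $i<k$ and $s\notin A_{i+1}$;
- $p_k$ is not total.

These conditions give $g_{A_i}\le p_i$ and $H(A_i)\subseteq A_{i+1}$. By induction $A^*\subseteq A_k$, and so $g_{A^*}\le p_k$. If $g_{A^*}$ is not total, then $A_{i+1}=H(A_i)$ and $p_i=g_{A_i}$ provide such a certificate. □

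For the lower bounds we write $\langle\chi\,?\,\alpha:\beta\rangle$ for the condition with value $\alpha$ if $\chi$ holds and $\beta$ otherwise. Here $\chi$ will be a bounded-depth combination, by conjunctions and disjunctions, of properties of single statements. After balancing the conjunctions and disjunctions, such a condition is a logarithmic-depth composition of finitely many fixed functions. It therefore has a formula of polynomial size.

We need one tool for establishing stability and one for imposing constraints.

**Lemma 3.4.** *Let $v$ be a model. Suppose the statements that are not assumed can be ordered so that each such $s$ has the following property: $w(\varphi_s)=v(s)$ for every total $w$ that equals $v$ on the assumed statements and is $\ge v$ on the statements before $s$. Then $v$ is $W$-stable.*

**Proof.** By induction along the order, every fixpoint of the operator of the reduct agrees with $v$. □

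Suppose $V$ has no least element. Choose $\nu:V\to V$ with $a\not\le\nu(a)$ for all $a$, and choose a maximal value $m$. A *test for* $\chi$ is a new statement $t$ with $\varphi_t=\langle\chi\,?\,m:\nu(t)\rangle$.

**Lemma 3.5.** *For a test $t$ for $\chi$, a total $v$ satisfies $\Gamma_D(v)(t)=v(t)$ iff $\chi$ holds in all completions of $v$ and $v(t)=m$.*

**Proof.** If some completion violates $\chi$, then so does one that leaves $t$ unchanged. In that case $\Gamma_D(v)(t)\le\nu(v(t))$, which excludes $\Gamma_D(v)(t)=v(t)$. Otherwise $\Gamma_D(v)(t)=m$. □

**Proposition 3.6.** *With functionally complete connectives, the problem is NP-hard in case 2 and coNP-hard in case 3.*

**Proof.** Fix a value $a$, and read a propositional variable as true iff the statement of the same name has value $a$.

In case 2, given a CNF $\psi$, take $\varphi_x=x$ for each variable $x$ and a test for $\psi$. There is a model iff $\psi$ is satisfiable.

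In case 3 we reduce from validity of a DNF $\psi$. If $W=\emptyset$, take $\varphi_s=\langle\psi\,?\,a:s\rangle$ and $\varphi_y=s$ for each variable $y$. The grounded interpretation is constantly $a$ if $\psi$ is valid. Otherwise it is constantly $\mathbf u$, since $\sqcap V=\mathbf u$.

If $V$ has a greatest element, choose $a\ne\top$. Take $\varphi_y=a$ for each variable $y$ and a test for $\psi$. The completions of any model realize all truth assignments, so a model exists only if $\psi$ is valid. If $\psi$ is valid, there is a model, and it is stable by Lemma 3.4. □

**Proposition 3.7.** *With functionally complete connectives, the problem is $\Sigma^p_2$-hard in case 4.*

**Proof.** We reduce from truth of $\exists X\forall Y\psi$ with $\psi$ in DNF. Call an assignment to $X$ a *witness* if it makes $\forall Y\psi$ true.

Case (A) below applies if both $W$ and $V\setminus W$ contain non-maximal values. Otherwise, since cases 1 and 3 are excluded, $V$ has no least element and $W\neq\emptyset$. If $V$ then has a greatest element, only $W=V\setminus\{\top\}$ remains, which is (B). If it has none, we are in (C) or (D).

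**(A) There are values $a<m$ and $d<e$ with $a\in W$, $m\in\mathrm{Max}$ and $d\notin W$.** Use statements $x,\bar x$ for $x\in X$, statements $y\in Y$, and $z,t,k$. Let $\psi'$ result from $\psi$ by reading the literals $x,\neg x,y,\neg y$ as $x=m$, $\bar x=m$, $y=a$, $y\ne a$. Let $\chi$ say that $t=a$, or that $x=\bar x=m$ for some $x\in X$. Put

$$\begin{aligned}
\varphi_x&=\langle\bar x=a\text{ or }x=m\ ?\ m:a\rangle, & \varphi_y&=\varphi_z=a,\\
\varphi_{\bar x}&=\langle x=a\text{ or }\bar x=m\ ?\ m:a\rangle, & \varphi_t&=\langle\psi'\ ?\ m:a\rangle,\\
\varphi_k&=\langle z=a\text{ and }\chi\ ?\ e:d\rangle.
\end{aligned}$$

Given a witness, give $(x,\bar x)$ the values $(m,a)$ if $x$ is true and $(a,m)$ otherwise. Set $y=z=a$, $t=m$ and $k=d$. True $X$-literals remain true in completions, so $\psi'$ holds in all of them, and we have a model. In each pair, the assumed value $a$ forces the value $m$ of the partner. The pairs then force $t=m$, and finally $k=d$. Lemma 3.4 applies.

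Conversely, let $v$ be stable. Then $v(y)=v(z)=a$, and the pairs and $t$ have values in $\{a,m\}$. A completion with $z=m$ shows that $v(k)=d$, so $k$ belongs to the reduct. Each statement in $\varphi_k$ is assumed or has a maximal value. Stability therefore requires $v(\varphi_k)=d$, so $\chi$ is false in $v$.

Thus $v(t)=m$, and $\psi'$ holds in all completions of $v$. Moreover, no pair has the values $(m,m)$. Make $x$ true iff $v(x)=m$. Every $X$-literal of $\psi'$ that holds in $v$ is true under this assignment. Varying the statements $y$ over $\{a,m\}$ shows that it is a witness.

**(B) $V$ has no least element and $W=V\setminus\{\top\}$.** Take distinct minimal values $a,a'$. Both lie in $W$, and $a\sqcap a'=\mathbf u$. Put

$$\varphi_x=\begin{cases}\top&\text{if }x\ge a\text{ and }x\ge a',\\ a&\text{if }x\ge a\text{ and }x\not\ge a',\\ a'&\text{otherwise,}\end{cases}\qquad\quad\varphi_y=a.$$

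Add a test for $\psi$, reading $x,\neg x,y,\neg y$ as $x\ge a$, $x\ge a'$, $y=a$, $y\ne a$.

The values satisfying the fixpoint condition at $x$ are exactly $a$, $a'$ and $\top$. A stable model cannot use $\top$, because $x$ would stay undefined in the reduct. So a stable model encodes an assignment to $X$, which is a witness by Lemma 3.5. Conversely, encode a witness by $a$ and $a'$. True $X$-literals remain true in completions, so Lemmas 3.5 and 3.4 give a stable model.

**(C) $V$ has neither a least nor a greatest element, $\mathcal V$ is not flat, and $W\ne\emptyset$.** Choose $a\in W$, distinct maximal values $m_0,m_1$, a maximal value $m\ne a$, and a non-maximal value $b$. For each $x\in X$ use three statements $x_0,x_1,x$ with

$$\begin{aligned}
\varphi_{x_0}&=\langle x_1=a\text{ or }x=m_1\ ?\ m:a\rangle,\\
\varphi_{x_1}&=\langle x_0=a\text{ or }x=m_0\ ?\ m:a\rangle,\\
\varphi_x&=\langle x_0=a\ ?\ m_0:\langle x_1=a\ ?\ m_1:x\rangle\rangle.
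\end{aligned}$$

For $i\in\{0,1\}$ consider the values $x_i=a$, $x_{1-i}=m$, $x=m_i$. All three conditions return these values on every completion. Moreover, the assumed statement $x_i$ forces $x_{1-i}$, and the two together force $x$.

Put $\varphi_y=b$ and add a test for $\psi$, reading $x$ as true iff $x=m_1$, and $y$ as true iff $y=b$. A witness gives a stable model by Lemmas 3.5 and 3.4. Every model gives a witness by Lemma 3.5.

**(D) $\mathcal V$ is flat and $\emptyset\ne W\ne V$.** Choose values $0\in W$ and $1\notin W$. Read $1$ as true and all other values as false, and let Boolean conditions return $1$ or $0$. Put

$$\varphi_x=\neg\bar x,\qquad\varphi_{\bar x}=\neg x,\qquad\varphi_y=s,\qquad\varphi_s=\psi,\qquad\varphi_k=\neg k\wedge\neg s.$$

Every model has $k=0$, $s=1$ and $y=1$ for all $y$. The models correspond to the assignments to $X$ that satisfy $\psi$ when all of $Y$ is true. In the reduct the remaining member of each pair is derived at once, while each $y$ stays undefined as long as $s$ does. So $s$, and then each $y$, is derived iff the assignment is a witness. □

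This proves Theorem 3.1.

**Example 3.8.** Take the finite orderings of [5], with functionally complete connectives. For Belnap's four values, four choices of $W$ are trivial and the other twelve are $\Sigma^p_2$-complete. For the reviewing scale of [5, Figure 1], the problem is trivial if $W$ contains all or none of the three tendency values, and $\Sigma^p_2$-complete otherwise.

Even plain model existence takes all four complexities on three values $a,b,c$. It is trivial if $a<b,c$, NP-complete if the ordering is flat, coNP-complete if $a,b<c$ with $a,b$ incomparable, and $\Sigma^p_2$-complete if $a<b$ is the only comparison. ◇

## 4 Arbitrary Connectives

We now keep the ordering flat, assume all values, and vary only the connectives. For $L\subseteq\{0,1\}^*$, let $L^\wedge$ be the problem of deciding whether all words in a given, possibly empty, list belong to $L$. It is polynomial-time Turing equivalent to $L$.

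**Theorem 4.1.** *There is a finite set $V$ with the following property. For every $L\in\mathrm{NP}$ there is a flat valuation structure $\mathcal V_L$ on $V$ with five connectives, whose arity depends on $L$, such that $\mathrm{Mod}(\mathcal V_L)$ and $L^\wedge$ are polynomial-time many-one equivalent.*

The difficult direction is the reduction to $L^\wedge$. Connectives that simulate a machine for $L$ can also be wired in unintended ways or applied to constants, and this must not produce harder instances. We arrange that the only obstacles to a model are certain odd cycles, and that every unintended wiring disables the cycle it affects. We first study such cycles in isolation.

Let $\Lambda=\{\triangleright,0,1,\square,\#\}$.

**Definition 4.2.** For a fixed $\ell\ge1$, a *ring* consists of cyclically arranged positions $1,\dots,N$. Each position $i$ has a label $\lambda(i)\in\Lambda$ and pointers $e_0(i),\dots,e_\ell(i)$. A pointer is either a position or *open*. The ring is *closed* if no pointer is open.

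Let $C$ be a set of colours and let $R_\lambda\subseteq C^{\ell+3}$ for $\lambda\in\Lambda$. Suppose the open pointers are given colours from outside. A colouring $c$ of the positions is *good* if

$$\big(c(i),\,c(i-1),\,c(e_0(i)),\dots,c(e_\ell(i))\big)\in R_{\lambda(i)}\quad\text{for all }i.$$

Our colours will be pairs whose first component, the *tint*, lies in $\{1,2,3\}$. A colouring *has tint* $\theta$ if all its colours do.

**Lemma 4.3.** *There is a finite set $C=\{1,2,3\}\times B$, with $|B|\ge2$, such that for every $L\in\mathrm{NP}$ there are a number $\ell$, relations $R_\lambda$, and a polynomial-time algorithm assigning to each closed ring either the verdict "yes" or a word, its query, with the following properties.*

*(a) A closed ring with verdict "yes" or with a query in $L$ has a good colouring of each tint. A closed ring with a query outside $L$ has no good colouring.*

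*(b) For every ring, every open pointer of it and every tint $\theta$, some colouring of tint $\theta$ is good whenever this pointer receives a tint other than $\theta$, whatever the other open pointers receive.*

*(c) From a word $\sigma$ one can compute in polynomial time a closed ring of odd length with query $\sigma$.*

*(d) If a ring has a query and some of $e_1(i),\dots,e_\ell(i)$ are changed at one position $i$, then the new ring is not closed or has verdict "yes".*

**Proof.** *The machine.* Fix a nondeterministic machine $U$ with a single one-way infinite tape and the following two properties.

- On each input, all branches make the same head moves and halt at the same time, in an accepting or a rejecting state.
- For every $L\in\mathrm{NP}$ there is a word $\pi$ such that $U$ accepts $\pi\sigma$ iff $\sigma\in L$, and runs on $\pi\sigma$ in time polynomial in $|\sigma|$.

To obtain $U$, let $\pi$ be a self-delimiting code of a machine and an exponent $h$. Let $U$ deterministically mark out $(|\pi\sigma|+2)^h$ tape squares and sweep over them equally many times, simulating one step of a universal machine per sweep. Given $L$, fix $\pi$ and put $\ell=|\pi|+1$.

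*Grids.* Call a ring *rooted* if it is closed and has exactly one label $\triangleright$. We number it so that this label is at position 1. A rooted ring is a *grid* if the following hold, where $n+1$ is the position of the first $\#$.

- (G1) The labels form a word in $\triangleright\{0,1\}^*\square^+(\#\square^*)^*\#$.
- (G2) $e_0(n+1)=1$, and $e_0(i)=e_0(i-1)+1$ for $i>n+1$.
- (G3) For $i>n$, we have $\lambda(i)=\#$ iff $\lambda(e_0(i))\in\{\triangleright,\#\}$.
- (G4) The labels begin with $\triangleright\pi$, and $e_j(i)=j$ for all $i$ and $1\le j\le\ell$.

In a grid, $e_0(i)=i-n$ for $i>n$, and $N=mn+1$ for some $m\ge1$. The labels $\triangleright$ and $\#$ delimit $m$ rows of length $n-1$. The first row is labelled by a word $\pi\sigma$ followed by blanks.

Write configurations of $U$ on $n-1$ squares as words of length $n-1$ over a fixed alphabet $\Delta$. Let a move beyond the last square lead to a special overflow word. Let this word and the halting configurations be their own successors. A grid is *safe* if there is a sequence of $m$ successive words that starts with the initial configuration for $\pi\sigma$ and contains no rejecting state.

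*An automaton.* A *mark* consists of a copy of a label, two bits $\alpha,\beta$, and a symbol of $\Delta$. A tuple of marks $(\mu_1,\dots,\mu_\ell)$ *raises an alarm* if its label copies do not spell $\triangleright\pi$, or if $\alpha(\mu_j)\ne\beta(\mu_{j+1})$ for some $j<\ell$.

Given marks $\mu(i)$ on a closed ring, the *letter* at $i$ consists of $\lambda(i)$, $\mu(i)$, $\mu(e_0(i))$, and one bit telling whether the marks at $e_1(i),\dots,e_\ell(i)$ raise an alarm. The set of letters does not depend on $L$.

We claim that there is a nondeterministic finite automaton $\mathcal A$, independent of $L$, with this property:

> (∗) A rooted ring has a marking whose sequence of letters is accepted by $\mathcal A$ iff it is not a grid or is a safe grid.

We take the union of four automata.

The first accepts if (G1) fails.

The second checks (G1) and guesses a position $i>n$. It verifies that $\alpha$ is set at exactly one position $j$, and $\beta$ at exactly one position $j'$. It also verifies that $\alpha$ is set in $\mu(e_0(i-1))$ and $\beta$ in $\mu(e_0(i))$. This certifies $j=e_0(i-1)$ and $j'=e_0(i)$. It accepts if $i,j,j'$ violate (G2) or (G3), which is a regular condition.

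The third verifies that the label copies are correct, that $\beta$ is $0$ at position 1, and that $\beta$ at each later position equals $\alpha$ at the preceding one. It accepts if there is also an alarm. Under (G4) no such marking raises an alarm. Conversely, suppose none does. Then the labels at $e_1(i),\dots,e_\ell(i)$ spell $\triangleright\pi$, so $e_1(i)=1$. Setting $\alpha$ only at $e_j(i)$ shows that $e_{j+1}(i)=e_j(i)+1$. Thus the third automaton accepts some marking iff (G4) fails.

The fourth inspects the $\Delta$-symbols. It checks that the first row is the initial configuration given by its labels, that each later row is a successor of the row seen through $e_0$, and that no rejecting state occurs. The successor relation is recognized by a finite automaton reading both words in parallel. On a grid, this automaton accepts some marking iff the grid is safe. This proves (∗).

*The relations.* Let $B$ be the disjoint union of two *modes*. Mode I consists of three *shades*. Mode II consists of all pairs of a mark and a state of $\mathcal A$. The relations require positions $i$ and $i-1$ to have the same tint and the same mode. In addition:

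- In mode I, the shades at $i$ and $i-1$ must differ if $\lambda(i)=\triangleright$ and agree otherwise. This requirement is waived if some pointer of $i$ has a tint different from that of $i$.
- In mode II, all pointers of $i$ must have colours of mode II, so that the letter at $i$ is defined. If $\lambda(i)\ne\triangleright$, the automaton must be able to move on this letter from the state at $i-1$ to the state at $i$. If $\lambda(i)=\triangleright$, the move must start from an initial state instead, and the state at $i-1$ must be final.

In a good colouring of a closed ring all tints agree, so nothing is waived. Mode I is then possible iff the number of labels $\triangleright$ is not one. On a rooted ring, mode II is possible iff the condition in (∗) holds. In both modes the tint is arbitrary.

*The algorithm.* A closed ring that is not a grid gets the verdict "yes". For a grid with input $\pi\sigma$, follow one branch of $U$ for at most $m-1$ steps. If it halts without leaving the first $n-1$ squares, output the query $\sigma$. All branches then do the same, so the grid is safe iff $\sigma\in L$. Otherwise no branch reaches a rejecting state within the grid, so the grid is safe and we output "yes". This proves (a).

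For (b), let the open pointer belong to position $i$. Use mode I, and choose shades around the ring, starting at $i$, to meet the shade requirement at all positions other than $i$. At $i$ it is waived.

For (c), take a grid large enough for the computation on $\pi\sigma$, with $n$ even. Finally, (d) follows from (G4). □

We can now define $\mathcal V_L$. Let

$$V=C\times\{0,1,*\}\times(\Lambda\times C\times C)\times\{0,1\}.$$

This set does not depend on $L$. We call the four components of a value its *colour* $c$, *signal* $q$, *record* $r$ and *bit* $b$.

For $\lambda\in\Lambda$ and $\gamma\in C^{\ell+3}$, define a map $\delta_{\lambda,\gamma}$ on signals by

$$0\mapsto1,\qquad1\mapsto0,\qquad *\mapsto\begin{cases}*&\text{if }\gamma\in R_\lambda,\\0&\text{otherwise.}\end{cases}$$

There is one connective for each label:

$$f_\lambda(z,p,e_0,\dots,e_\ell)=\big(c(z),\,q(z),\,\rho,\,b'\big),\qquad\rho=(\lambda,c(p),c(e_0)).$$

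With $\gamma$ the tuple of colours of all $\ell+3$ arguments, the last component is given by

$$b'=1\quad\text{iff}\quad b(z)=0,\ \ r(z)=\rho\ \text{ and }\ q(z)\ne\delta_{\lambda,\gamma}(q(p)).\tag{1}$$

A statement that is its own first argument can thus choose its colour freely. Its bit attacks itself unless the *signal equation* $q(z)=\delta_{\lambda,\gamma}(q(p))$ holds.

On a coloured ring, impose the signal equation at every position, with $p$ its predecessor. Then:

> (∗∗) The signal equations of a coloured ring are solvable iff its length is even or its colouring is good.

Indeed, if one signal lies in $\{0,1\}$, then all do and they alternate. Otherwise all signals are $*$, which is a solution iff the colouring is good.

Next we find the rings in an arbitrary wADF $D$ over $\mathcal V_L$. Introduce new statements for subformulas. Then remove, one at a time, each equation $s=s'$ with $s'\ne s$ by substituting $s'$ for $s$. This takes polynomial time and preserves model existence. Afterwards each statement is of one of three kinds:

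- a *constant*;
- a *free* statement, with $\varphi_s=s$;
- a *gate*, whose condition is some $f_\lambda$ applied to statements.

Following first arguments from any statement leads to a constant, a free statement or a cycle of gates. We call this the *source* of the statement, and we call such a cycle a *cell*. In a model, statements with the same source have the same colour and the same signal.

The *signature* of a gate consists of its label and the sources of its arguments $p,e_0,\dots,e_\ell$. A cell is *uniform* if it has an odd number of gates, all with the same signature.

Choose a representative gate in each cell. The *predecessor* of the cell is the source of the representative's argument $p$. Each cycle of the predecessor map is a ring whose positions are cells. Labels and pointers are taken from the representatives, and a pointer is open if its source does not lie on this cycle. These rings are pairwise disjoint. Call a ring *critical* if it is closed, has a query, has odd length, and consists of uniform cells.

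**Lemma 4.4.** *$D$ has a model iff the queries of all critical rings belong to $L$.*

**Proof.** Take a model and a uniform cell. All gates of the cell have the same record and the same signal equation. If that equation failed, (1) would make the bits alternate around an odd cycle. So the signal equations hold throughout every critical ring. By (∗∗) its colouring is good, and by Lemma 4.3(a) its query is in $L$.

Conversely, suppose all these queries are in $L$. Give the free statements arbitrary values and treat them as constants. We will choose a colour and a signal for every cell. This determines the colours, signals and records of all gates.

By (1), the bit of each gate must then either be $0$ or be the negation of the bit of its first argument. If these conditions can be met on every cell, they can be met on the remaining gates by propagation. On a cell they can be met if the number of gates is even, or if some gate is of the first kind.

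Call a cell *slack* if it has an even number of gates, or if two of its gates have different records. In the latter case some gate has a record different from that of its first argument, and so is of the first kind. Slackness depends only on colours. It therefore suffices to achieve the following:

> Every cell is slack, or the signal equation of its representative holds.

First we adjust the representatives. Suppose a ring has a query, and one of its cells has a gate whose signature differs from that of the representative, but only at $e_1,\dots,e_\ell$. Make one such gate the representative of its cell. This changes neither the predecessor map nor the critical rings. By Lemma 4.3(d), the ring is now not closed or has verdict "yes".

After this adjustment every ring falls under at least one of the following cases, and we use the first that applies. We describe a colouring of the ring for any prescribed tint. In some cases the ring names one source outside itself as its *target*, and needs the target's tint to differ from its own.

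1. *The ring has even length or contains a cell with an even number of gates.* Use any colouring.
2. *The ring is critical or has verdict "yes".* Use a good colouring from Lemma 4.3(a).
3. *The ring has an open pointer.* Name its source as the target and use the colouring from Lemma 4.3(b).
4. *The ring is closed, and some cell $X$ has a gate whose signature differs from that of the representative in the label, at $p$, or at $e_0$.* We make $X$ slack. If the labels differ, any colouring does so. Otherwise the representative has a source $Y$ on the ring where the other gate has a source $Y'\ne Y$. If $Y'$ is on the ring, give $Y$ and $Y'$ different colours of the prescribed tint. If not, name $Y'$ as the target and use any colouring. Either way the two records differ.

Colour the cells outside rings arbitrarily. It remains to choose the tints of the rings. Each ring must avoid the tint of at most one target, which either lies on another ring or already has a tint. First choose tints along each directed cycle of rings formed by the targets. These cycles are disjoint and have length at least two, so three tints suffice. Then treat each remaining ring after its target, if it has one.

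Every ring now has even length, a good colouring, or a slack cell. In the first two cases, solve its signal equations by (∗∗). In the third, give a slack cell any signal and propagate around the ring, which satisfies the equations of all its other cells. Finally, give each cell outside the rings the signal required by its predecessor. No cycles remain in this last step. □

**Proof of Theorem 4.1.** The list of queries of the critical rings is computable in polynomial time. By Lemma 4.4, this reduces $\mathrm{Mod}(\mathcal V_L)$ to $L^\wedge$.

Conversely, for each word in a given list take the ring from Lemma 4.3(c). Use one statement $s_i$ for each position, with

$$\varphi_{s_i}=f_{\lambda(i)}\big(s_i,\,s_{i-1},\,s_{e_0(i)},\dots,s_{e_\ell(i)}\big).$$

In the disjoint union of these wADFs every statement is a cell, and the critical rings are exactly the given rings. Lemma 4.4 applies again. □

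The passage from $L$ to $L^\wedge$ cannot be avoided, which leads to an exact description.

**Corollary 4.5.** *A language $L$ is many-one equivalent to $\mathrm{Mod}(\mathcal V)$ for some finite flat valuation structure $\mathcal V$ iff $L\in\mathrm{NP}$ and $L^\wedge$ reduces to $L$.*

**Proof.** Sufficiency follows from Theorem 4.1. For necessity, $\mathrm{Mod}(\mathcal V)$ is in NP, and a disjoint union has a model iff all its parts do. Both conditions on $L$ are invariant under many-one equivalence. □

**Example 4.6.** A list of graph isomorphism instances can be merged into one, by taking disjoint unions with a separate vertex colour for each instance and removing the colours in the usual way. So there is a finite-valued logic for which model existence is many-one equivalent to graph isomorphism. ◇

**Corollary 4.7.** *Assume $\mathrm P\ne\mathrm{NP}$, and consider flat structures $\mathcal V$ on the set $V$ of Theorem 4.1.*

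1. *For some $\mathcal V$, the problem $\mathrm{Mod}(\mathcal V)$ is neither in P nor NP-complete.*
2. *Given the truth tables of the connectives, it is undecidable whether $\mathrm{Mod}(\mathcal V)$ is in P.*

**Proof.** By Ladner's theorem [13], if $\mathrm P\ne\mathrm{NP}$ then some $L\in\mathrm{NP}\setminus\mathrm P$ is not NP-hard even under polynomial-time Turing reductions. Take $\mathcal V=\mathcal V_L$.

For a Turing machine $T$, let $L_T$ consist of the satisfiable formulas $\sigma$ such that $T$ halts on the empty input within $|\sigma|$ steps. This language is empty if $T$ does not halt, and NP-complete if it does. A word $\pi$ for $L_T$, and hence the truth tables of $\mathcal V_{L_T}$, can be computed from $T$. □

## 5 Related Work and Conclusions

We have classified stable model existence for all finite information orderings and all sets of assumed values when the connectives are functionally complete. For arbitrary connectives, we have determined which degrees occur for model existence over finite flat structures.

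The closest earlier work is the $\Sigma^p_2$ upper bound of [5], together with the results for standard ADFs [4, 16], which concern two values with the flat ordering. Case (D) of Proposition 3.7 is the familiar saturation argument [10] and is included for completeness. Bogaerts [3] develops a different semantics for wADFs, based on approximation fixpoint theory and an acceptance ordering, and studies its complexity. That approach is extended in [17]. Our classification concerns the $W$-stable semantics of [5].

Models of flat wADFs are also fixed points of finite dynamical systems. Kosub [12] proves a P versus NP-complete dichotomy for their existence over every composition-closed class of Boolean functions. Drobyshev and Bokov [8] give a Boolean dichotomy for cyclic attractors. Corollary 4.7 shows that, unless P = NP, Kosub's dichotomy does not extend to all finite alphabets.

General systems of equations over a finite algebra are equivalent to constraint satisfaction problems [14], and so fall under the dichotomy of Bulatov [7] and Zhuk [18]. A flat wADF differs from such a system only in having exactly one defining equation for each statement. This restriction is what makes room for Theorem 4.1.

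Several ingredients of our proof have precedents.

- Feder and Vardi [11] rule out dichotomies for certain logics by representing every NP problem, using grids and oblivious machines. Bodirsky and Grohe [2] prove non-dichotomy results for constraint satisfaction over infinite domains.
- Letting a malformed encoding be solved by a locally checkable proof of its defect is a technique from distributed computing [1].
- The conditional self-attack in (1) is the usual encoding of a constraint in answer set programming [6, 15].

Our construction makes these ideas work with deterministic connectives, arbitrary nesting and all constants.

As to future work, the set $V$ of Theorem 4.1 is large, and we have not tried to minimize it. We do not know whether a dichotomy holds for three values. We also do not know which degrees in $\Sigma^p_2$ occur when the ordering, the assumed values and the connectives all vary. Finally, the same question can be asked for credulous and skeptical reasoning.
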